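\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\fam}{\mathcal{L}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\asg}{\mathbf{o}}

\begin{document}
\title{On the Size of Exact Formulations for Linear Tape Sequencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The reading order that minimizes total response time on a linear tape with $n$ files can be found by a dynamic program with $O(n^4)$ steps, which is too slow for real tapes. We show that the exponent four cannot be lowered by reformulation. Every exact linear programming formulation in which the file sizes enter only the objective, and do so linearly, needs $n^{4-o(1)}$ inequalities in the worst case, whatever auxiliary variables it uses. The same bound holds for every dynamic program built from sums and minima. Both bounds are tight and use no complexity assumption. Outside these models, a recent shortest-path algorithm gives a running time of $O(n^{3.9995})$ for polynomially bounded file sizes. Conversely, an $O(n^c)$ algorithm for such sizes would find minimum-weight $k$-cliques in $N$-vertex graphs with polynomially bounded weights in time $N^{ck/4+O(1)}$.
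\end{abstract}

\section{Introduction}

Data centers keep much of their archival data on magnetic tape. The medium is cheap and durable, but the reading head must travel to each file, so the waiting time of users depends heavily on the order in which their requests are served.

In the linear tape sequencing problem (LTS), the head starts at the right end of a single track and reads files only from left to right. The response time of a request is the time at which its file starts to be read, and the goal is to minimize the sum of these times. For example, take three requested files of sizes $10$, $1$, and $6$, from left to right. The order $(3,2,1)$ costs $6+19+31=56$. The order $(2,3,1)$ postpones the nearest file and costs only $7+8+31=46$.

\citet{CCV} and \citet{HSS} showed independently that the LTS can be solved by dynamic programming in $O(n^4)$ time. Tapes hold thousands of files and a drive has seconds to decide, so both papers turn to approximate policies. This leaves a basic question open: is the quartic cost a feature of the problem, or only of the two known recursions? There is reason to suspect the recursions. The input is a list of $n$ numbers, and if the files are shrunk to points, the resulting latency problem on a line can be solved in linear time \citep{GJT}.

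We prove that the cost is inherent for the two standard ways of modeling such a problem exactly, linear programs and recursions built from sums and minima. The reason is that optimal reading orders can simulate a small computer. The number of pending requests serves as a counter, the point at which the head turns serves as a register, and nested movements serve as subroutines. With these parts, a tape with about $n$ files can optimize over four interacting quantities, each with nearly $n$ values.

\smallskip
\textit{Summary of contributions.} Our main result (Theorem~\ref{thm:main}) is that the smallest linear programming formulation of the LTS, and the smallest dynamic program using sums and minima, have worst-case size $n^{4-o(1)}$. As usual for extended formulations, the constraints may not depend on the file sizes. The bound is unconditional and holds in the basic model, with at most one request per file and no penalty for turning. We complement it with two results on unrestricted algorithms for polynomially bounded file sizes. The LTS reduces to $O(n)$ all-pairs shortest path computations, which gives time $O(n^{3.9995})$ (Theorem~\ref{thm:upper}). Conversely, any exponent attained for the LTS transfers to minimum-weight clique (Theorem~\ref{thm:clique}).

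\smallskip
\textit{Paper structure.} \S\ref{sec:related} discusses earlier work. \S\ref{sec:problem} defines the problem and states the main theorem. \S\ref{sec:upper} gives the upper bounds. \S\ref{sec:programs} shows how to compute with a tape, and \S\ref{sec:lower} derives the lower bounds. \S\ref{sec:conclusions} concludes. The appendix contains all proofs not given in the main text.

\section{Related Work}\label{sec:related}

\citet{CV} studied heuristics for the LTS and conjectured that it is NP-hard. The exact algorithms of \citet{CCV} and \citet{HSS} rest on the fact that an optimal schedule consists of nested detours. Our Lemma~\ref{lem:laminar} and recursion~\eqref{eq:dp} restate their structure in a form suited to our proofs. We know of no earlier lower bound on formulations of the LTS.

The study of the smallest linear description of a problem goes back to \citet{Yan}. Exponential bounds are known for the correlation and matching polytopes \citep{FMPTW,Rot}. A tight polynomial bound is known for the permutahedron, which needs $\Theta(n\log n)$ inequalities \citep{Goe}. \citet{MRC} showed how dynamic programs give linear programs. \citet{Juk} treats dynamic programs as $(\min,+)$ circuits, and \citet{HL} bound the size of such monotone circuits through extension complexity. Our last step uses the unique-disjointness objectives of \citet{FMPTW}, and Lemma~\ref{lem:cover} adapts the induction of \citet{KW} to a large alphabet.

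Encoding groups of clique vertices as numbers is standard in conditional lower bounds \citep{ABV}, and our arrangement of pairwise tests around a cycle is inspired by \citet{LVW}. \citet{AV} recently refuted several hypotheses behind such bounds. In particular, they solve all-pairs shortest paths (APSP) deterministically in $O(n^{2.9995})$ time on directed graphs with polynomially bounded integer weights. We use their algorithm as a black box, and later APSP algorithms \citep[e.g.,][]{SY} can be substituted for it.

\section{The Linear Tape Sequencing Problem}\label{sec:problem}

We define the problem in \S\ref{sec:description} and the two kinds of formulation in \S\ref{sec:formulations}. In \S\ref{sec:detours} we collect the structural facts used later.

\subsection{Problem Description}\label{sec:description}

Files $1,\dots,n$ with positive integer sizes $s=(s_1,\dots,s_n)$ lie contiguously from left to right. A set of files, including file $1$, is requested. The head starts at the right end and moves at unit speed. Under a sequence $\pi$, it moves to the left end of each file in turn and then traverses that file. Let $R(\pi,s)$ be the sum of the times at which the requested files start to be read, and let $R^*(s)=\min_\pi R(\pi,s)$.

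For a fixed request set, $R(\pi,s)=\langle s,c(\pi)\rangle$ for a vector $c(\pi)$ that does not depend on $s$. This formula extends $R$ and $R^*$ to all real $s\ge0$.

\subsection{Exact Formulations}\label{sec:formulations}

Both objects below may depend arbitrarily on $n$ and on the request set, but not on $s$.

\begin{definition}[Formulations]
An \emph{LP formulation} is a polyhedron $\mathcal Q$ with a linear map $M$ such that $R^*(s)=\min_{q\in\mathcal Q}\langle s,Mq\rangle$ for all positive integer $s$. Its size is the number of inequalities describing $\mathcal Q$; variables and equations are not counted.

A \emph{pure dynamic program} is a straight-line program that computes $R^*(s)$ from linear forms in $s$ using sums, multiplications by nonnegative constants, and minima of two values. Its size is the number of minima.
\end{definition}

\begin{proposition}[\textsc{From Recursions to LPs}]\label{prop:dplp}
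A pure dynamic program of size $g$ yields an LP formulation of size $2g$.
\end{proposition}

\begin{theorem}[\textsc{Formulation Size}]\label{thm:main}
For every request set, the LTS has a pure dynamic program and an LP formulation of size $O(n^4)$. If the odd-numbered files are requested, then for every $\epsilon>0$ and all sufficiently large $n$, every LP formulation and every pure dynamic program has size at least $n^{4-\epsilon}$.
\end{theorem}

\subsection{Weighted Tapes and Detours}\label{sec:detours}

From now on, positions are distances from the starting point of the head, and the tape is $[0,L]$. A file $[y,x]$ is read by moving \emph{inward} from its far end $x$ to its near end $y$.

It is convenient to bundle requests. In a \emph{weighted tape}, each file has a positive real length, an integer \emph{weight} $w\ge0$, and an integer number $e\ge0$ of \emph{point requests} at its far end. Its \emph{mass} is $w+e$, and $\mu(J)$ denotes the total mass of the files in an interval $J$. A \emph{walk} is a trajectory of the head that turns only at file boundaries. In a walk, a file pays $w$ times the starting time of its first inward traversal, plus $e$ times the time at which its far end is first reached.

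The \emph{expansion} of a weighted tape is an ordinary LTS instance. A file of weight $w\ge1$ becomes $w$ requested files of equal size, and a file of weight $0$ becomes an unrequested file. Each point request becomes a requested file of size zero.

\begin{lemma}[\textsc{Expansion}]\label{lem:expand}
The optimum of the expansion equals the least cost of a walk plus $\sum |F|(w_F-1)/2$, where the sum is over the files $F$ of positive weight.
\end{lemma}

\begin{definition}[Detour Family]
A \emph{detour} is an interval $D=[y_D,x_D]$ made of whole files. A \emph{family} $\fam$ is a set of detours that contains the \emph{root} $[0,L]$ and in which any two detours are nested or do not overlap.
\end{definition}

Detours are executed in order of far end, inner ones first in case of ties. The head moves outward, and to execute $D$ it goes from $x_D$ to $y_D$ and back. A file \emph{belongs} to the smallest detour containing it. Let $w(D)$ be the weight that belongs to $D$. Let $Q(D)$ be the mass pending after $D$, that is, the weight belonging to later detours plus the point requests beyond $x_D$. Define
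\[
\Psi(\fam)=\sum_{D\in\fam}\bigl(x_D\,w(D)+|D|\,Q(D)\bigr).
\]

\begin{lemma}[\textsc{Detour Structure}]\label{lem:laminar}
The walk of $\fam$ costs $2\Psi(\fam)+\sum_F(e_F-w_F)x_F$. Some walk of least cost comes from a family with distinct far ends, in which every non-root detour begins with a file of positive weight that belongs to it.
\end{lemma}

Write $|D|^+$ for $|D|$ plus the lengths of all detours strictly inside $D$.

\begin{lemma}[\textsc{Exchanges}]\label{lem:exchange}
(a) Deleting a detour $D$ with parent $D^\circ$ changes $\Psi$ by $w(D)\tau-|D|Q(D)$, for some $\tau$ with $x_{D^\circ}-x_D\le\tau\le|D^\circ|^+$.

(b) Let $J$ and $J'$ have the same parent, with $x_J=y_{J'}$. Replacing them by their union changes $\Psi$ by $w(J)\,|J'|^+-|J|\,\mu(J')$.
\end{lemma}

We call the operation in (b) \emph{merging}. The reverse operations of (a) and (b) are \emph{inserting} and \emph{splitting}.

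\section{Upper Bounds}\label{sec:upper}

Let the requested files of an LTS instance be $[y_1,x_1],\dots,[y_m,x_m]$, numbered outward. Retracting the far end of every detour to its last requested file does not increase $\Psi$. By Lemma~\ref{lem:laminar}, we may therefore assume that each non-root detour has the form $[y_{i+1},x_j]$ and that file $i+1$ belongs to it.

For $0\le k\le i\le j\le m$, let $\mathfrak T_k(i,j)$ be the least contribution to $\Psi$ of files $i+1,\dots,j$ and of the detours among them. Here the enclosing detour has far end $x_j$, and $k$ of the first $i$ files are pending. File $i+1$ either belongs to the enclosing detour or begins an inner one. Hence $\mathfrak T_k(j,j)=\mathfrak S_k(j,j)=0$ and, for $i<j$,
\begin{equation}\label{eq:dp}
\begin{aligned}
\mathfrak S_k(i,j)&=x_j+\mathfrak T_{k+1}(i+1,j),\\
\mathfrak C_k(i,j)&=\mathfrak S_k(i,j)+(x_j-y_{i+1})(k+m-j),\\
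\mathfrak T_k(i,j)&=\min\Bigl\{\mathfrak S_k(i,j),\ \min_{i<c\le j}\bigl[\mathfrak C_k(i,c)+\mathfrak T_k(c,j)\bigr]\Bigr\}.
\end{aligned}
\end{equation}
The optimum is $R^*=2\mathfrak T_0(0,m)-\sum_i x_i$. This is a pure dynamic program of size $O(n^4)$. With Proposition~\ref{prop:dplp}, it proves the first part of Theorem~\ref{thm:main}.

\begin{theorem}[\textsc{A Subquartic Algorithm}]\label{thm:upper}
The LTS with polynomially bounded file sizes can be solved deterministically in $O(n^{3.9995})$ time.
\end{theorem}
\begin{proof}
Process $k$ in decreasing order. The tables $\mathfrak S_k$ and $\mathfrak C_k$ follow from $\mathfrak T_{k+1}$ in $O(m^2)$ time. Form a digraph with two nodes $i$ and $i'$ for each $i\ge k$. It has arcs $i\to c$ of length $\mathfrak C_k(i,c)$ for $i<c$, and arcs $i\to j'$ of length $\mathfrak S_k(i,j)$ for $i\le j$. Then $\mathfrak T_k(i,j)$ is the distance from $i$ to $j'$, so one call to the algorithm of \citet{AV} suffices for each $k$. An optimal sequence is traced back from the tables in $O(m^2)$ time.
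\end{proof}

\section{Computing with a Tape}\label{sec:programs}

In \S\ref{sec:counter} we introduce a class of programs that tapes can simulate. In \S\ref{sec:encoding} we write the program used for the lower bounds. Throughout, $d$ is fixed and $N$ is a large even integer. Asymptotic notation refers to $N\to\infty$, with constants that depend on $d$. Put
\[
\beta=20N,\qquad V=\beta^{d+2},\qquad \xi_\ell=N^{11\ell}.
\]

\subsection{Counter Programs}\label{sec:counter}

A \emph{module} is a list of variables. Between two consecutive variables $v,v'$ there may be one \emph{child} module $H_v$. A \emph{program} consists of a top module, of depth $1$, and its descendants. We require depth at most $4$ and $O(1)$ variables in total.

Each variable $v$ has a \emph{step} $u_v$ that divides $V$, and two \emph{copies} $v^-$ and $v^+$. An \emph{assignment} $\asg$ gives each copy a value in $u_v\mathbb Z\cap[-V,V]$. It is \emph{diagonal} if $v^-=v^+$ for all $v$. A variable also carries an integer-valued function $a_v$, called its \emph{increment}, real functions $b_v,f_v^-,f_v^+$, and a real number $\lambda_v$.

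An assignment determines a \emph{counter} $k_v$ at each variable. The counter is $0$ at the first variable of the top module. For consecutive $v,v'$ we set $k_{v'}=k_v+a_v(v^-)$, and the counter at the first variable of $H_v$ is $k_{v'}-v^+$. Let $a(H)$ be the sum of $a_v(v^-)$ over the variables listed in $H$, with $a(H_v)=0$ if there is no child. The \emph{value} of the assignment is
\[
\val(\asg)=\sum_v\bigl[f_v^-(v^-)+f_v^+(v^+)+b_v(v^-)\,k_v\bigr]+\sum_{(v,v')}v'^-\bigl[\xi_\ell\,a(H_v)-\lambda_v v^+\bigr].
\]
The second sum is over consecutive variables, and $\ell$ is the depth of their module. The program is \emph{admissible} if every variable, at depth $\ell$ and with step $u$, satisfies
\[
|a_v|\le N^2u,\quad |b_v|\le N^2\xi_{\ell-1}u,\quad |\lambda_v|\le N^2\xi_{\ell-1},\quad |f_v^\pm(o+u)-f_v^\pm(o)|\le N^{30}uV .
\]

The next theorem is the technical core of the paper.

\begin{theorem}[\textsc{Realization}]\label{thm:real}
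For every admissible program there is a weighted tape with $O(V)$ files and total mass $O(N^{d+92})$, and a family $\fam(\asg)$ for each assignment $\asg$, with the following properties.
\begin{itemize}
\item[(a)] One of the families $\fam(\asg)$ minimizes $\Psi$. Until its last request is served, the walk of each $\fam(\asg)$ turns only where a read starts or ends or a point request is served.
\item[(b)] $\Psi(\fam(\asg))=\const+\val(\asg)+\sum_vT_v(v^-,v^+)$, where $T_v(o,o)=0$ and $T_v(o,o')\ge\xi_\ell(o-o')^2$ for $v$ at depth $\ell$.
\item[(c)] Any admissible program obtained by a sufficiently small change of the data $b,f,\lambda$ can be realized by changing only the file lengths.
\item[(d)] Suppose that the data are rationals with $O(\log N)$ bits, and fix $C$. A tape satisfying (a), and (b) up to an additive error of $N^{-C}$, can be computed with $O(V)$ operations on $O(\log N)$-bit numbers.
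\end{itemize}
\end{theorem}

In the construction, a module becomes a row of long detours, and a copy becomes the choice of where one of them ends and the next begins. Each choice for $v^-$ leaves a few requests unread, which produces the increment. A child lies inside a long detour. The requests that it leaves unread wait until that detour turns, which produces the term $v'^-\xi_\ell\,a(H_v)$.

\subsection{Encoding Pairwise Objectives}\label{sec:encoding}

Let $[N]=\{1,\dots,N\}$. A \emph{pairwise function} on $[N]^{4d}$ has the form $\phi(\tau)=\sum_{i<j}\phi_{ij}(\tau_i,\tau_j)$ with integer tables $\phi_{ij}$.

\begin{proposition}[\textsc{Encoding}]\label{prop:encode}
Let $\phi$ be a pairwise function whose tables are bounded in absolute value by $W\ge1$. For every positive $\varepsilon\le 1/(WN^{O(1)})$ there is an admissible program such that, for all $T_v$ as in Theorem~\ref{thm:real}(b),
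\[
\min_{\asg}\Bigl[\val(\asg)+\sum_vT_v(v^-,v^+)\Bigr]=\varepsilon\min_\tau\phi(\tau).
\]
Each $\tau$ has a diagonal assignment $\asg^\tau$, independent of $\phi$ and $\varepsilon$, with value $\varepsilon\phi(\tau)$. The program arises from one that is independent of $\phi$ by adding multiples of $\varepsilon$ to the data $b,f,\lambda$.
\end{proposition}

\begin{proof}
The objective will be a \emph{strong} part, which includes the $T_v$, plus $\varepsilon$ times a \emph{weak} part. The strong part will be either $0$ or at least $1$, and it will vanish only on diagonal assignments. The weak part will be bounded by $WN^{O(1)}$, so for small $\varepsilon$ every minimizer has strong part $0$. We may therefore design the weak part for diagonal assignments only. A \emph{weak penalty} is a term that is a nonnegative integer on such assignments, multiplied by $100d^2W$. This factor exceeds any gain from the tables of $\phi$.

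\paragraph{Registers and links.} Identify a vector $X\in\{-9N,\dots,9N\}^d$ with the integer $\sum_{i=1}^dX_i\beta^{i+1}$. This code is additive and injective. A \emph{register} is a variable with step $\beta^2$ that a weak penalty confines to $\{-2N,\dots,2N\}^d$.

Let $\rho_U(o)$ be $o$ minus the nearest multiple of $U$ if this difference is at most $U/4$ in absolute value, and $0$ otherwise. Consider adjacent variables with values $o,o'$, where $o'$ has step $U$. Their \emph{link} is $\eta=(o-o')^2-\rho_U(o)^2$, evaluated at the two copies that face each other. It is expressible through $f$ and $\lambda$. With $e=o-\rho_U(o)-o'$, we have
\begin{equation}\label{eq:link}
\eta\ge U|e|/4,\qquad\text{and }\eta=0\text{ if }e=0 .
\end{equation}
Indeed, $\eta=e^2+2e\rho_U(o)$, and either $U$ divides $e$, or $\rho_U(o)=0$ and $|e|>U/4$.

\paragraph{Loading and unloading.} Let $v_0$ be a register. Take further variables $v_1,\dots,v_d$, where $v_t$ has step $u_t=\beta^{t+2}$, and let $\eta_t$ be the link of $v_t$ and $v_{t+1}$. Put $r_t=\rho_{u_{t+1}}(v_t^-)$ for $t<d$, and $r_d=v_d^-$. On a diagonal assignment with all $\eta_t=0$ we have $\sum_tr_t=v_0$. Every register value extends to such an assignment, by removing one digit at a time.

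A \emph{load} is the list $v_d,\dots,v_0$ with increments $r_t$. It creates a register and adds it to the counter. An \emph{unload} is the list $v_0,\dots,v_d$ with increments $-r_t$. It subtracts the register from the counter. All other variables have increment $0$.

\paragraph{Tests.} Suppose that the last variable so far is a register $c$, and that the counter $k$ is a vector with entries in $[-6N,6N]$. Fix $i,j\in[d]$. Append a variable $c'$ of step $1$ and then a register $c''$, with both links as weak penalties. A further weak penalty forces $c'$ to be a register value plus a \emph{tag} in $[0,\beta^2/4]$ that encodes entries $i$ and $j$ of that value. Then $c''=c$ and $c'=c+\text{tag}$.

Between $c'$ and $c''$ place a child with one variable $h$ of step $1$, and impose the weak penalty $(h-k_h)^2$. Only its term $k_h^2$ needs justification. Let $w_1,w_2,\dots$ be the variables passed on the way from the top module to $h$. On a diagonal assignment, the counter changes after $w_l$ by a function $\delta_l$ of $w_l^-$. Thus $k_h^2=\sum_l(2\delta_lk_{w_l}+\delta_l^2)$, which is expressible through $b$ and $f$.

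Now $h=k-c-\text{tag}$, so $h$ determines the entries $k_i,k_j,c_i,c_j$. Through $f_h^-$ we can add any function of these four entries to the weak part. Doing this for all $(i,j)$ is a \emph{test} of the pair $(k,c)$. It preserves the counter and the register value.

\paragraph{Calls.} A \emph{call} is made at depth $2$, between a register $c$ and a new register $c'$. The child $H$ starts with counter $k-c$. It consists of a register, a test, and an unload of the last register $v_0$ of that test. We add the strong terms
\[
\xi_2\Bigl[\tfrac12(c'^-)^2+E+3\sum_{t<d}\eta_t\Bigr],\qquad E=\sum_{t=0}^d\bigl[r_t(v_t^--r_t)+\tfrac12r_t^2\bigr].
\]
Put $e_t=v_t^--r_t-v_{t+1}^-$ and $\delta_t=v_t^+-v_t^-$. Since $v_t^--r_t=\sum_{l>t}r_l+\sum_{t\le l<d}e_l$ and $a(H)=-\sum_tr_t$,
\[
E=\tfrac12a(H)^2+\sum_{l<d}e_l\sum_{t\le l}r_t\ \ge\ \tfrac12a(H)^2-\tfrac12\sum_{l<d}u_{l+1}|e_l| .
\]
Replacing $v_l^-$ by $v_l^+$ in the definitions of $r_l$ and $e_l$ changes $e_l$ by at most $\beta|\delta_l|$. As $u_l$ divides $\delta_l$, \eqref{eq:link} gives $u_{l+1}|e_l|\le4\eta_l+\beta^2\delta_l^2$. Also $\xi_2\beta^2\le\xi_3$. Hence the added terms, the built-in term $\xi_2c'^-a(H)$, and $\sum_tT_{v_t}$ sum to at least
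\[
\tfrac12\xi_2\bigl(c'^-+a(H)\bigr)^2+\xi_2\sum_t\eta_t+\tfrac12\sum_tT_{v_t},
\]
and their sum is zero whenever this bound is zero. In that case $c'=v_0$. A call therefore chooses $c'$ freely, tests the pair $(k-c,c')$, and preserves $k$.

\paragraph{The program.} The top module has registers $c_1,c_2$ and one child, the \emph{main} module. The counter of the main module starts at $A=-c_1^+$. Let $A'$ be its value after the last increment. For every main variable, add the strong data $b_v=\xi_1a_v$ and $f_v^-=\xi_1a_v^2/2$. These terms telescope to $\xi_1(A'^2-A^2)/2$. Add also $\xi_1A^2+\xi_1(c_2^-)^2$. With the built-in term $\xi_1c_2^-(A'-A)$, the total is
\[
\tfrac12\xi_1\bigl[(A'+c_2^-)^2+(A-c_2^-)^2\bigr].
\]
This forces $A'=-A$ and leaves $A$ free.

The main module consists of a load, three rounds, and an unload. The links of this load and unload are weak penalties. After the load, the counter $B$ and the register $c$ satisfy $B-c=A$. A round that starts with $B-c=X$ has three parts:
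\begin{enumerate}
\item a call, which chooses a new register value $Y$ and tests $(X,Y)$;
\item a test of $(B,Y)$;
\item a call whose test forces the new register to equal $B-Y$, by a weak penalty on each entry.
\end{enumerate}
The round ends with $B-c=Y$. Let $C,D,Y_3$ be the values of $Y$ in the three rounds. The unload leaves the counter at $Y_3$, so $Y_3=-A$. The tests in parts 1 and 2 thus see
\[
(A,C),\quad(B,C),\quad(C,D),\quad(B,D),\quad(D,-A),\quad(B,-A).
\]
Any two entries of $\tau=(A,B,C,D)$ are determined by a single variable $h$ in one of these tests. There we add the corresponding table of $\phi$, or a weak penalty if one of the entries lies outside $[N]$.

Every $\tau\in[N]^{4d}$ extends to an assignment $\asg^\tau$ with strong part $0$ and no weak penalty, because all register values needed have entries in $[-2N,2N]$. Conversely, every such assignment has value $\varepsilon\phi(\tau)$ for some $\tau$.

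It remains to check admissibility. We have $|a_v|\le5Nu_v$. In the strong part, $|b_v|\le5N\xi_1u_v$ at depth $2$, $|\lambda_v|\le6\xi_2$ at depth $3$, and the other $b_v$ and $\lambda_v$ are zero. Each $f_v^\pm$ changes by $O(N\xi_2u_vV)$ per step. So the program is admissible for small $\varepsilon$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

\subsection{Linear Programs and Pure Dynamic Programs}

Let $\tau\in[N]^k$, and let $S=(S_1,\dots,S_k)$ be a tuple of subsets of $[N]$. Write $\nu(\tau,S)$ for the number of indices $i$ with $\tau_i\notin S_i$. A set $\mathcal R$ of pairs $(\tau,S)$ with $\nu(\tau,S)=0$ is \emph{compatible} if $\nu(\tau,S')\ne1$ for all $(\tau,S),(\tau',S')\in\mathcal R$.

\begin{lemma}\label{lem:cover}
A compatible set has at most $2^{Nk}$ elements.
\end{lemma}
\begin{proof}
We use induction on $k$; the case $k=0$ is trivial. The \emph{prefix} of a pair consists of the first $k-1$ entries of $\tau$ and of $S$. Consider the pairs with a given prefix, and let $I$ be the set of their values $\tau_k$. Compatibility gives $I\subseteq S_k$ for each of them. Label such a pair with $Z=(S_k\setminus I)\cup\{\tau_k\}$. Since $S_k=Z\cup I$ and $\{\tau_k\}=Z\cap I$, the prefix and the label determine the pair.

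Any two pairs with label $Z$ satisfy $\tau_k\in Z\subseteq S'_k$. So the prefixes that occur with label $Z$ form a compatible set, and there are at most $2^{N(k-1)}$ of them. There are at most $2^N$ labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \S\ref{sec:upper} and Proposition~\ref{prop:dplp}, it remains to bound the size $g$ of an LP formulation $(\mathcal Q,M)$. The polyhedra $M\mathcal Q+\mathbb R_+^n$ and $\operatorname{conv}\{c(\pi)\}+\mathbb R_+^n$ have the same minimum for every positive integer objective. By scaling and continuity this holds for every $s\ge0$, so they are equal. After adding $n$ slack variables, we may assume that $\mathcal Q$ has $g+n$ inequalities and that $M\mathcal Q$ is this polyhedron.

Let $k=4d$. For each $S$, the function $\phi_S(\tau)=(\nu(\tau,S)-1)^2$ is pairwise. Apply Proposition~\ref{prop:encode} to all the $\phi_S$ with one small $\varepsilon$. By Theorem~\ref{thm:real}(c), the resulting tapes differ only in their lengths. Their expansions therefore have the same $O(N^{d+92})$ files and the same requests.

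We make requested and unrequested files alternate by fusing adjacent unrequested files and inserting unrequested files of size zero. We then pad to $n$ files with files of size zero at the starting point of the head; those that are requested are served at time $0$. This is possible for some even $N=\Omega(n^{1/(d+92)})$. Let $s^S$ be the resulting size vectors. Let $\pi^\tau$ be the order in which the walk of $\fam(\asg^\tau)$ serves the requests. By Theorem~\ref{thm:real}(a), this walk is the trajectory of $\pi^\tau$. Theorem~\ref{thm:real}(b) and Lemmas~\ref{lem:expand} and~\ref{lem:laminar} now give
\[
R(\pi^\tau,s^S)-R^*(s^S)=2\varepsilon\bigl(\phi_S(\tau)-\min\phi_S\bigr).
\]

Choose $q^\tau\in\mathcal Q$ with $Mq^\tau=c(\pi^\tau)$, and let $\mathcal F_S$ be the optimal face of $\mathcal Q$ for $s^S$. If $\nu(\tau,S)=1$, then $q^\tau\in\mathcal F_S$. If $\nu(\tau,S)=0$ and $S\ne([N],\dots,[N])$, then $\min\phi_S=0$ and $q^\tau\notin\mathcal F_S$. In the latter case, some inequality is tight on $\mathcal F_S$ and slack at $q^\tau$. Assign $(\tau,S)$ to it.

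If $(\tau,S)$ and $(\tau',S')$ are assigned to the same inequality, then $q^\tau\notin\mathcal F_{S'}$, so $\nu(\tau,S')\ne1$. Each inequality thus receives a compatible set. By Lemma~\ref{lem:cover},
\[
g+n\ \ge\ \frac{(N2^{N-1})^k-N^k}{2^{Nk}}\ \ge\ \frac12\Bigl(\frac N2\Bigr)^{4d}=\Omega\bigl(n^{4d/(d+92)}\bigr).
\]
Since $d$ is arbitrary, the theorem follows.
\end{proof}

\subsection{Unrestricted Algorithms}

\begin{theorem}[\textsc{Reduction from Weighted Clique}]\label{thm:clique}
Suppose that the LTS with polynomially bounded file sizes can be solved in $O(n^c)$ time on a word RAM, where $c\ge1$. Then, for every fixed $k$ divisible by $4$, the minimum weight of a $k$-clique in an $N$-vertex graph with polynomially bounded integer edge weights can be computed in $O(N^{c(k/4+92)})$ time.
\end{theorem}
\begin{proof}
Let $k=4d$, and assume that $N$ is even. Let $\phi_{ij}$ be the edge weight on adjacent pairs of vertices, and a large polynomially bounded number on all other pairs. Apply Proposition~\ref{prop:encode} with $\varepsilon=N^{-O(1)}$ and Theorem~\ref{thm:real}(d) with error $o(\varepsilon)$. Then expand the tape, which gives $n=O(N^{d+92})$ files.

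Round each size up to a positive multiple of $\varepsilon/n^4$. This changes the cost of every sequence by $O(\varepsilon/n)$, and after scaling the sizes are polynomially bounded integers. For any fixed $\tau$, the difference $R(\pi^\tau,s)-R^*(s)$ before scaling is $2\varepsilon(\phi(\tau)-\min\phi)+o(\varepsilon)$. This determines the integer $\min\phi$.
\end{proof}

Other values of $k$ reduce to this case by adding at most three universal vertices joined by edges of weight zero and requiring them in the clique. A minimizing clique can be read off from $\min\phi$ after appending the entries of $\tau$ to $\phi$ as low-order digits.

\section{Conclusions}\label{sec:conclusions}

The quartic recursions of \citet{CCV} and \citet{HSS} are optimal up to a factor $n^{o(1)}$ among pure dynamic programs and LP formulations. Within these models, a method that scales to all large tapes must give up exactness. Other algorithms can lower the exponent, but they can reach an exponent $c$ only if minimum-weight $k$-clique can be solved in time $N^{ck/4+O(1)}$.

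These are asymptotic worst-case statements. Our instances are finely tuned, so the results do not conflict with the good empirical performance of simple policies. The exact exponent for unrestricted algorithms remains open, as does the size of the smallest semidefinite formulation.

\appendix
\section{Proofs}

\subsection{The Linear Tape Sequencing Problem}

\begin{proof}[Proof of Proposition~\ref{prop:dplp}]
Introduce a variable for each computed value. Replace each step $z=\min(z',z'')$ by $z\le z'$ and $z\le z''$, keep the other steps as equations, and maximize the output. All operations are monotone, so the maximum is $R^*(s)$. The sizes appear only on the right-hand side, and linearly. The dual is therefore an LP formulation, and its only inequalities are $2g$ sign constraints.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expand}]
The trajectory of a sequence is a walk that serves no request later than the sequence does. Conversely, the order in which a walk serves the requests is a sequence that is no worse, by the triangle inequality. It therefore suffices to compare walks before and after cutting one file, of weight $w$, into $w$ unit-weight pieces of length $h$. A walk on the uncut tape costs $hw(w-1)/2$ more on the cut tape.

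Now take a walk on the cut tape. Choose a piece $i$ uniformly at random, stretch it to length $wh$, and shrink the other pieces to points. This gives a walk on the uncut tape. Every event keeps its time in expectation, so the expected cost of the other files and of all point requests does not increase.

Let $t_i$ be the time spent outside the cut file before piece $i$ starts to be read. By then piece $i$ has been crossed exactly once, so the uncut file pays $\sum_it_i+w^2h$ in expectation. In the original walk, consider two pieces. If the nearer one is read first, it is crossed at least three times before the other is read. Otherwise it is crossed at least once before the farther one is read, and the farther one is crossed at least twice before the nearer one is read. So the pieces paid at least
\[
\sum_it_i+wh+3h\binom w2=\sum_it_i+w^2h+\frac{hw(w-1)}2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laminar}]
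In the walk of $\fam$, a file $F$ that belongs to $D$ starts to be read at time $2x_D-x_F+2\sum|D'|$, where the sum is over the detours executed before $D$. A point $x$ is first reached at time $x+2\sum_{x_{D'}<x}|D'|$. Summing gives the cost formula.

Take any walk. For a file $F$ of positive weight, let $b(F)$ be the farthest point reached before $F$ is read. For each value $b$, let $D_b$ be the smallest interval containing $b$ and all files with $b(F)=b$. After reaching $b$ and before passing it, the walk crosses all of $D_b$ inward. Thus no file with $b(F)>b$ lies in $D_b$. It follows that the $D_b$ are nested or non-overlapping, and that $F$ belongs to $D_{b(F)}$. Moreover, the walk first reaches any point $x$ no earlier than $x+2\sum_{b<x}|D_b|$, and it needs a further $b(F)-x_F$ to get from $b(F)$ to $F$. Add the root, in place of $D_L$ if that detour exists. The walk of the resulting family serves no request later than the given walk.
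\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
In (a), the weight $w(D)$ moves to $D^\circ$ and stays pending during the detours executed between $D$ and $D^\circ$. These all lie inside $D^\circ$. In (b), the weight $w(J)$ gets a far end larger by $|J'|$ and stays pending during the detours inside $J'$. The length $|J|$ is now multiplied by $Q(J')=Q(J)-\mu(J')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}}

We describe the tape, compute the cost of the intended families, fix the remaining parameters, and finally show that no other family is better.

\subsubsection*{The layout}

Put
\[
P=N^{90}V,\qquad \Gamma_\ell=P/N^{2\ell},\qquad \theta_\ell=N^{-3-7\ell}.
\]
The tape consists of an interval for the top module, followed by a terminal file of length $\theta_0P$ with weight $0$ and $P$ point requests. We will have $L=O(\theta_0P)$.

Fix a module $H$ of depth $\ell$ with $r$ variables, and write $\Gamma,\theta,\xi$ for $\Gamma_\ell,\theta_\ell,\xi_\ell$. We identify $H$ with its interval. Its \emph{own} files are those that lie in no child. For $0\le t\le2r$, put $\sigma_t=10^{t-2r}\theta$, and let $\kappa_t=3$ for even $t$ and $\kappa_t=4$ for odd $t$. Going outward, $H$ consists of blocks $0,\dots,2r$. Block $t$ has length $\sigma_t\Gamma$, own weight $\Gamma$, and mass $\kappa_t\Gamma$. It consists of a \emph{selector} followed by a \emph{core}, except that block $0$ has no selector.

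A core has a \emph{front} file and a \emph{back} file. The back file has length $\sigma_t\Gamma/2$ and weight $\Gamma/2$. A child that follows the $j$th variable lies between the two files of core $2j$. It has a \emph{moat} on each side, which is a file of mass $0$ and length $\theta\Gamma^2/(NP)$. The front file takes the remaining length and own weight of the block. Point requests on the back file supply the remaining mass.

Selectors $2j-1$ and $2j$ represent the copies $v^-$ and $v^+$ of the $j$th variable $v$. With $u=u_v$, put
\[
p_t=\xi u/N\quad(t\text{ odd}),\qquad p_t=\sigma_tNu/2\quad(t\text{ even}),\qquad q_t=p_t/\sigma_t .
\]
Each $q_t$ is an integer, and $q_t\ge N/2$. For each value $o=-V,-V+u,\dots,V$, in this order, the selector contains a \emph{switch}, which is a file of weight $q_t$. If $t$ is odd, the switch is followed by a \emph{slit}, which is a file with weight and length
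\[
z_t(o)=N\bigl(a_v(o)+N^2u\bigr),\qquad g_t(o)=2N\xi_{\ell-1}u-b_v(o)/N .
\]
For even $t$, put $z_t=g_t=0$. Every switch except the first is preceded by a \emph{filler} file. Within a selector, only fillers have point requests.

Let $x_t(o)$ be the near end of the switch for $o$. Let $y_t(o)$ be the far end of its slit, or of the switch itself if $t$ is even. Let $\omega_t(o)$ be the mass of the files of $H$ before $x_t(o)$, and $\alpha_t(o)$ the own weight before $y_t(o)$. These four functions determine the selector. We set $y_t(-V)=x_t(-V)+p_t/5$, which fixes all of them at $-V$. Writing $\Delta$ for the change in one step, we prescribe
\begin{equation}\label{eq:exact}
\begin{aligned}
\Delta x_t&=p_t,& \Delta\omega_t&=20q_t&&(t\text{ odd}),\\
\Delta y_t&=(1-\lambda_v/\xi)\,p_t,\quad& \Delta\alpha_t&=2q_t=Nu&&(t\text{ even}).
\end{aligned}
\end{equation}
The other two functions of each selector are \emph{tuned} below, in such a way that
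\begin{equation}\label{eq:approx}
\Delta x_t\sim\Delta y_t\sim p_t,\qquad y_t-x_t\sim p_t/5,\qquad \Delta\omega_t\sim20q_t,\qquad \Delta\alpha_t\sim(\kappa_t-1)q_t .
\end{equation}
Here $\sim$ means equality up to a factor $1+o(1)$, uniformly over the steps.

We record some estimates. A selector has mass $O(q_tV/u)=O(N^{18\ell+2}V)=o(\Gamma)$, and so it has length $o(\theta\Gamma)$. Moats and children also have mass $o(\Gamma)$ and length $o(\theta\Gamma)$. Moreover,
\begin{equation}\label{eq:small}
p_t\Gamma=\Omega(N^{52}uV),\qquad\text{and for odd $t$,}\quad z_tL=O(uP)=o(g_tP),\quad g_tP=o(p_t\Gamma).
\end{equation}
Thus a switch has length $\sim p_t/5$. A filler has length $\sim4p_t/5$, weight $\sim(\kappa_t-2)q_t$, and mass $\sim19q_t$. A front file has length $\sim\sigma_t\Gamma/2$ and weight $\sim\Gamma/2$. In particular, all files are well defined, there are $O(V)$ of them, and the total mass is $O(P)=O(N^{d+92})$.

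Given an assignment $\asg$, evaluate the functions of each selector at the value of its copy. Let $y_0$ and $x_{2r+1}$ be the ends of $H$. The family $\fam(\asg)$ consists of the root and, for each module, the detours $D_t=[y_t,x_{t+1}]$ for $0\le t\le2r$ and one detour for each selected switch. The selected slits belong to the detour that encloses the module. Every non-root detour begins and ends with a file of positive weight that belongs to it, which gives the second claim in (a).

\subsubsection*{The cost of an assignment}

Let $K$ be the mass pending when the head first enters $H$. Put $Z_t=\sum_{l<t}z_l$ and $Z(H)=\sum_lz_l$. Let $H_t$ be the child in core $t$, with $Z(H_t)=0$ if there is none. Put $\alpha_0=\omega_0=0$, and let $\alpha_{2r+1}$ and $\omega_{2r+1}$ be the own weight and the mass of $H$. With $q_{2r+1}=z_{2r+1}=0$, we have
\[
Q(D_{t-1})=K+Z_t-\omega_t,\qquad w(D_{t-1})=\alpha_t-q_t-z_t-\alpha_{t-1}+Z(H_{t-1}).
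\]
The switch $[x_t,y_t-g_t]$ has weight $q_t$ and leaves $Q(D_{t-1})-q_t$ pending. Each detour contributes $x_D(w(D)+Q(D))-y_DQ(D)$ to $\Psi$. Collecting terms, the detours $D_t$ and the selected switches of $H$ contribute
\begin{equation}\label{eq:cost}
\const+G+|H|K+\sum_{t\text{ odd}}\Bigl[x_tZ(H_{t-1})-g_t(K+Z_t-\omega_t)+z_t(x_{2r+1}-x_t-y_t)\Bigr],
\end{equation}
where the sum is over the odd selectors and
\[
G=\sum_{t=0}^{2r}\bigl[y_t(\omega_{t+1}-\omega_t)+x_{t+1}(\alpha_{t+1}-\alpha_t)\bigr].
\]
The root contributes $L\cdot Z(H)$, where $H$ is the top module.

The mass pending on entering a child $H_t$ is $K+Z_{t+1}-\alpha_t$ plus a constant. By~\eqref{eq:exact}, $\alpha_t=\const+Nv^+$ for the preceding variable $v$. By induction from the top module,
\[
K+Z_t=\const+Nk_v\qquad\text{whenever selector $t$ represents $v^-$.}
\]
The constant is $O(P)$, and it is known once the ancestors of $H$ have been tuned.

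Call a function of one copy \emph{slow} if it changes by $o(p_t\Gamma)$ per step, where $p_t$ and $\Gamma$ are those of the selector of that copy. By~\eqref{eq:small}, the following are slow:
\begin{itemize}
\item the functions $f_v^\pm$, and $O(N^{35}V)$ times a copy;
\item $Na_v(v^-)$ or $z_t$ times a factor of size $O(L)$, and $g_t$ times a factor of size $O(P)$;
\item $Nv^+$ times a constant of size $o(\theta\Gamma)$, and $x_t$ ($t$ odd) times a constant of size $o(\Gamma)$.
\end{itemize}
A counter in $H$ is a sum of increments and of terms $-v^+$ from proper ancestors of $H$. So $N$ times such a counter, multiplied by a constant of size $O(|H|)$, is a sum of slow functions.

Now expand~\eqref{eq:cost}, and let the odd selector $t$ represent $v^-$. We have $x_t=\const+\xi v^-/N$ and $Z(H_{t-1})=Na(H_{t-1})+\const$, where the last constant is $O(N^3V)=o(\Gamma)$. Hence, up to constants and slow functions,
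\[
x_tZ(H_{t-1})=\xi v^-a(H_{t-1}),\qquad -g_t(K+Z_t-\omega_t)=b_v(v^-)k_v .
\]
The terms $|H|K$ and $z_t(x_{2r+1}-x_t)$, and the contribution of the root, are sums of slow functions.

In $G$, selectors $t$ and $t+1$ interact only through $y_t\omega_{t+1}-\alpha_tx_{t+1}$. Suppose that $t$ is even and that these selectors represent $v^+$ and $v'^-$. Then all four factors are affine, and the mixed second difference is
\[
(1-\lambda_v/\xi)\,p_t\cdot20q_{t+1}-2q_tp_{t+1}=-\lambda_vu_vu_{v'} .
\]
Let $G_v(v^-,v^+)$ be $G$ with all other variables set to $-V$. It follows that $G=\sum_vG_v-\sum_{(v,v')}\lambda_vv^+v'^-$, up to a constant and slow functions. Altogether,
\[
\Psi(\fam(\asg))=\const+\val(\asg)+\sum_vT_v(v^-,v^+),
\]
where, if $v$ has selectors $t$ and $t+1$,
\[
T_v(o,o')=G_v(o,o')-z_t(o)y_t(o)+h_v^-(o)+h_v^+(o').
\]
The functions $h_v^\pm$ are slow and include $-f_v^\pm$. They depend only on the program and on the tuning of proper ancestors. We normalize $T_v(-V,-V)=0$.

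\subsubsection*{Tuning}

We tune the modules from the top down. Let $v$ have selectors $t$ and $t+1$, and put $\chi=p_tp_{t+1}/\sigma_t=5\xi u^2$. For $o=-V,\dots,V-u$ in turn, we choose $(y_t,\alpha_t)$ at $o+u$ to satisfy the first equation below, and then $(x_{t+1},\omega_{t+1})$ at $o+u$ to satisfy the second:
\begin{equation}\label{eq:tune}
T_v(o+u,o)=\chi/2,\qquad T_v(o+u,o+u)=0 .
\end{equation}
Each equation is affine in its two unknowns, one of which is real and the other an integer. Assume that \eqref{eq:approx} holds for the earlier steps. By the formula for $G$, advancing selector $l\in\{t,t+1\}$ by one step changes $T_v$ by
\[
\Gamma\bigl(\Delta x_l+\kappa_l\Delta y_l-\sigma_l\Delta\alpha_l-\sigma_{l-1}\Delta\omega_l\bigr)+o(p_l\Gamma),
\]
where each of the four coefficients is exact up to a factor $1+o(1)$. The required change is $\pm\chi/2=o(p_l\Gamma)$.

First set the real unknown so that $y_l-x_l=p_l/5$, and solve for the integer unknown over the reals. This gives $\Delta\alpha_t\sim3q_t$ or $\Delta\omega_{t+1}\sim20q_{t+1}$, respectively. Round it to an integer and solve again for the real unknown. The latter moves by $O(\theta)=o(p_l)$, so \eqref{eq:approx} holds for the new step as well.

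By \eqref{eq:approx}, every mixed second difference of $T_v$ equals
\[
\Delta y_t\,\Delta\omega_{t+1}-\Delta\alpha_t\,\Delta x_{t+1}\sim(2-3)\chi=-\chi .
\]
With~\eqref{eq:tune}, this gives $T_v(o,o+u)\sim\chi/2$. For $|o-o'|=ju$, summing the mixed differences between $(o,o')$ and the diagonal gives
\[
T_v(o,o')\sim\Bigl(\frac j2+\binom j2\Bigr)\chi=\frac52\,\xi(o-o')^2 .
\]
This proves (b).

For (c), keep all integers and solve \eqref{eq:tune} again for the real unknowns. Their coefficients are nonzero, so the solution depends continuously on $b,f,\lambda$, and \eqref{eq:approx} persists. For (d), round each real unknown to a multiple of $N^{-C'}$ for a large constant $C'$. Equations~\eqref{eq:tune} prescribe values of $T_v$ rather than changes, so the errors on the diagonal do not accumulate. The lower bound off the diagonal has enough slack to absorb them.

\subsubsection*{The shape of an optimal family}

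Take an optimal family with distinct far ends (Lemma~\ref{lem:laminar}). Its non-root detours lie in the top module, whose mass is $O(P/N^2)$. Hence they satisfy $P\le Q\le2P$, as will all detours that we create. Deleting all detours strictly inside a detour $D$ changes $\Psi$ by at most $O(P/N^2)|D|-P(|D|^+-|D|)$. By optimality, $|D|^+\sim|D|$ for every $D$.

Call a module $H$ of depth $\ell$ \emph{isolated} if two conditions hold. First, every detour that overlaps $H$ either lies in $H$ or contains it. Second, the smallest detour $D^\circ$ strictly containing $H$ extends $\Omega(\theta_{\ell-1}\Gamma_{\ell-1})=\Omega(N\theta P)$ beyond it. The top module is isolated.

Let $H$ be isolated, and call the maximal detours inside it \emph{outer}. Front files, back files, switches, and fillers are \emph{solid}; their length is $\Theta(\theta)$ times their weight. In each of the following steps, a violation would let us decrease $\Psi$ by Lemma~\ref{lem:exchange}.

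\paragraph{1. Every solid own file lies in an outer detour.} Otherwise such a file $F$ belongs to $D^\circ$. Inserting $F$ as a detour changes $\Psi$ by at most $2P|F|-w_F\,\Omega(N\theta P)<0$.

\paragraph{2. A detour $D$ strictly inside an outer detour contains no own file.} Suppose that it does. The own weight in $D$ is $O(|D|/\theta)$, and the parent of $D$ has length $O(\theta\Gamma)$. If $D$ overlaps no child, deleting it changes $\Psi$ by at most $O(|D|\Gamma)-|D|P<0$. Otherwise, the children add weight $O(\Gamma/N^2)$, which costs a further $O(\theta\Gamma^2/N^2)$. But then $D$ contains a moat, so $|D|P\ge\theta\Gamma^2/N$, and the change is still negative.

\paragraph{3. No outer detour contains files of two different cores.} Otherwise, take the least $t$ such that the detour contains the back file of core $t-1$ and the front file of core $t$. Split it into $J$ and $J'$ at the end of block $t-1$. Then $w(J)\sim|J|/\sigma_{t-1}=10|J|/\sigma_t$, whereas $\mu(J')\le(4+o(1))|J'|/\sigma_t$. So the split decreases $\Psi$.

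\paragraph{4. The front and back files of core $t$ lie in the same outer detour.} Otherwise they lie in outer detours $J$ and $J'$. The interval between $J$ and $J'$ lies within a child and its moats, so it has length $o(\theta\Gamma^2/P)$. If it is nonempty, insert it as a detour unless it already is one, and merge it into $J'$. This costs $o(\theta\Gamma^2)$. Now $w(J)\sim\Gamma/2$, $|J|\sim|J'|^+\sim\sigma_t\Gamma/2$, and $\mu(J')\sim(\kappa_t-\frac12)\Gamma$. Merging $J$ and $J'$ changes $\Psi$ by at most $(\frac14-\frac54+o(1))\sigma_t\Gamma^2$.

\medskip
Thus core $t$ lies in an outer detour $D_t$ that contains no other core, and
\[
w(D_t)\sim\Gamma,\qquad \mu(D_t)\sim\kappa_t\Gamma,\qquad |D_t|^+\sim|D_t|\sim\sigma_t\Gamma .
\]

\paragraph{5. No outer detour begins or ends with a slit.} Otherwise, split the slit off, unless it is the whole detour. This costs $O(g_t\Gamma+z_tL)$. Deleting it then changes $\Psi$ by at most $2z_tL-g_tP$. The total is negative by~\eqref{eq:small}.

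\paragraph{6. Every filler of selector $t$ lies in $D_{t-1}$ or $D_t$.} Otherwise, let $X$ run from the far end of $D_{t-1}$ through the first filler that lies in neither. It consists of that filler, at most one switch, and at most one slit. We make $X$ a detour by splitting at its far end, inserting the slit if necessary, and merging the pieces. This costs $o(p_t\Gamma)$, by~\eqref{eq:small} and because the selector has mass $o(\Gamma)$. Merging $X$ into $D_{t-1}$ then changes $\Psi$ by
\[
\Gamma\bigl(|X|-\sigma_{t-1}\mu(X)\bigr)+o(p_t\Gamma)\le\bigl(1-\tfrac{19}{10}+o(1)\bigr)p_t\Gamma .
\]

\paragraph{7. Exactly one switch lies between $D_{t-1}$ and $D_t$.} By Step 6, there is one switch $F$ between the last filler or back file of $D_{t-1}$ and the first filler or front file of $D_t$. If $F$ lies in $D_{t-1}$, then it is the last file of $D_{t-1}$ by Step 5, and splitting it off gains $(\frac15-\frac1{10}+o(1))p_t\Gamma$. If $F$ lies in $D_t$, then it is the first file of $D_t$, and splitting it off gains $(1-\kappa_t/5+o(1))p_t\Gamma$. So $F$ lies in neither.

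\medskip
By Steps 1 and 5, this switch is a detour by itself, and its slit lies in no outer detour. The outer detours of $H$ are therefore those of an assignment. By Step 2, every other detour in $H$ lies inside a child. Each child is isolated, since the back file of its core lies beyond it. By induction on the depth, the optimal family equals $\fam(\asg)$ for some $\asg$. This proves (a) and completes the proof of Theorem~\ref{thm:real}. \hfill$\blacksquare$

\end{document}
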